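# Exact subgroup identification with hinge and smooth hinge losses: a sharp sample size for binary covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A treatment assignment rule can be fitted by minimising a response-weighted convex loss with a penalty. We ask when the fitted rule is exactly optimal. Consider an equally randomised trial whose $p$ covariates are main effects and interactions of independent balanced binary variables, and whose optimal rule is a linear combination of $s$ of them. Responses lie in $[0,1]$, and both the treatment difference and the mean response to the inferior treatment are at least a fixed $\eta$. As $s\to\infty$ through powers of two with $\log s=o(\log p)$, the sample size $4(1-\eta)(2-\eta)\eta^{-2}s^2\log p$ is a sharp worst-case threshold. Above it, the hinge loss with LASSO penalty returns the coefficients without error. Below it, there is a trial in which every calibrated convex loss fails, with the LASSO and with every symmetric convex penalty that leaves the intercept free, even if both are chosen after seeing the data. Exhaustive search needs only $O(s\log s\log p)$ patients. With LASSO penalty, the smooth hinge loss of index $k$ attains the threshold if $k\ge Cs$. For $\eta\le1/20$ and $k\le cs$, it can lose benefit of order $1/k$ for every tuning parameter, even as the sample size tends to infinity.

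**KEYWORDS** Convex loss; exact recovery; lower bound; subgroup identification; symmetric penalty; outcome weighted learning

## 1. Introduction

When a treatment helps some patients and harms others, a trial should describe the patients who ought to receive it. Often these patients form a subgroup defined by a few binary markers among many. Outcome weighted learning searches for such a description by minimising a classification loss weighted by the responses. Zhao, Zeng, Rush, and Kosorok (2012) used the hinge loss, and Xu et al. (2015) used the logistic loss.

Liu, Shao, and Yu (2017) observed that the population minimiser under the hinge loss is the optimal rule itself, rather than just a score with the right sign; see Lin (2002) for classification. They replaced the hinge by differentiable approximations $h_k$, added a LASSO penalty, and gave a weak oracle property relative to the minimiser of the smoothed risk. With $n$ patients and $s$ relevant covariates out of $p$, their conditions require $s^2\log p=o(n)$. They also bound $k$ from above and impose irrepresentable and minimal signal conditions. This leaves open whether another loss or penalty would need fewer patients, and what is lost by smoothing.

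Several comparisons of losses are known at the population level. Ben-David, Loker, Srebro, and Sridharan (2012) and Kitagawa, Sakaguchi, and Tetenov (2021) established optimality properties of the hinge. Mahdavi, Zhang, and Jin (2014) showed how smoothing weakens excess risk bounds, and Wang (2026) developed such bounds for general outcome weighted losses. In high dimensions, Tarigan and van de Geer (2006) proved oracle inequalities for the hinge with an $L_1$ penalty, and Zhang, Wu, Wang, and Li (2016) studied selection with nonconvex penalties.

The closest lower bounds that we know concern least squares. They are the LASSO thresholds of Wainwright (2009), the slow rates for unfavourable designs of Zhang, Wainwright, and Jordan (2017), and the bounds for convex penalties under Gaussian designs of Celentano and Montanari (2022). A loss with a corner behaves differently, since it can remove noise exactly (Candès & Tao, 2005). For coefficients with random signs, it can do so with a sample size nearly linear in $s$ (Li, 2013).

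The purpose of this paper is to find the worst-case sample size for exact subgroup identification when both the convex loss and the symmetric convex penalty may be chosen freely. Section 2 describes the setting and a nonconvex benchmark. Section 3 gives the threshold for balanced binary variables, including its constant, and shows that the hinge with LASSO penalty attains it. Section 4 shows that the smoothing index must be at least of order $s$. Section 5 gives a small example in which a differentiable loss with LASSO penalty cannot find the optimal rule without selecting an irrelevant variable. The proofs are collected in the Appendix.

## 2. Target function, convex losses, and subgroup rules

Let $T=\pm1$ with equal probabilities, independently of a covariate vector $X\in[-1,1]^p$, $p\ge2$. The vector $X$ may contain a constant, dummy variables and interactions. Let $Y\in[0,1]$ be a response for which large values are preferred, and put $W=2Y$. The expected benefit of a rule $D$ is $E[WI\{T=D(X)\}]$. For the optimal rule $D^*$, write
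$$\mu_\pm(X)=E\{Y\mid X,\ T=\pm D^*(X)\}.$$
We fix $0<\eta\le1/2$ and assume the following.

(A1) $D^*(X)=X'\beta^*\in\{-1,1\}$ a.s., where $\beta^*$ has support $S$ of size at most $s$.

(A2) $\mu_-(X)\ge\eta$ and $\mu_+(X)-\mu_-(X)\ge\eta$ a.s.

Condition (A1) holds whenever the optimal rule depends on categorical variables whose dummies and interactions are included in $X$. No model is assumed for the main effect or for the size of the treatment difference.

We call the design *factorial* if the components of $X$ are distinct products of independent uniform signs, the empty product being the constant. Then $E(XX')$ is the identity matrix.

Counting a zero score as a wrong assignment, the benefit lost by the rule $\operatorname{sign}(X'\beta)$ is
$$\mathcal R(\beta)=E\big[(\mu_+-\mu_-)I\{D^*(X)X'\beta\le0\}\big].$$
We say that $\beta$ *identifies the subgroup* if $\mathcal R(\beta)=0$. This does not require $\beta$ to have the correct support.

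Given $n$ independent observations, we study
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1n\sum_{i=1}^nW_i\,\phi(T_iX_i'\beta)+J(\beta)\Big\}.\tag{1}$$
Throughout, a *convex loss* is a finite convex function $\phi$ for which $\phi'(0)$ exists and is negative. These are the calibrated convex losses (Bartlett, Jordan, & McAuliffe, 2006). The LASSO penalty is $J(\beta)=\lambda\|\beta\|_1$.

The hinge loss is $h_\infty(z)=(1-z)^+$. The smooth hinge loss of Rennie (2005), used by Liu et al. (2017), is determined by
$$h_k(1)=0,\qquad -h_k'(z)=1-\min(z^+,1)^k .$$
It satisfies $0\le h_\infty-h_k\le1/(k+1)$. We write $\hat\beta_k$, $1\le k\le\infty$, for any solution of (1) with loss $h_k$ and LASSO penalty.

The following benchmark adapts a counting argument of Haviv and Regev (2016) to noisy responses.

**Proposition 2.1:** *Assume (A1), (A2) and a factorial design. Maximise the empirical benefit over all $\pm1$-valued functions $X'\beta$ with at most $s$ terms. If $n\ge C\eta^{-2}s\log(2s)\log p$ for a sufficiently large absolute constant $C$, the maximiser is $D^*$ with probability at least $1-1/p$.*

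## 3. Hinge loss and optimal sample size

The upper bound does not need a factorial design. Suppose that $\Sigma=E(XX')$ is nonsingular, let $\kappa_j$ be the $L_1$ norm of the $j$th row of $\Sigma^{-1}$, and let $\kappa\ge\sum_{j\in S}\kappa_j$. In a factorial design we take $\kappa=s$. Define
$$n^*=\frac{4(1-\eta)(2-\eta)}{\eta^2}\,\kappa^2\log p.\tag{2}$$
In asymptotic statements, the trial may change with $n$.

**Theorem 3.1 (Exact recovery):** *Assume (A1), (A2) and $\kappa^2\log n=o(n)$. Let $\lambda=\tau\eta/\kappa$ for a fixed $0<\tau<1$. Suppose either that $n/n^*\to\infty$, or that $\kappa\to\infty$ and $\liminf n/n^*>\tau^{-2}$. Then there is a constant $C$, depending only on $\eta$, $\tau$ and $\liminf n/n^*$, such that with probability tending to one:*

*(a) the hinge solution is unique and $\hat\beta_\infty=\beta^*$;*

*(b) for all finite $k$, $\|\hat\beta_k-\beta^*\|_1\le C\kappa/k$ and $\mathcal R(\hat\beta_k)\le C/k$;*

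*(c) for all $k>C\kappa$, $\hat\beta_k$ identifies the subgroup.*

Neither an irrepresentable condition nor a minimal signal condition is imposed.

For the lower bound, consider the following trial. Let $Z=(Z_1,\ldots,Z_d)$ be independent uniform signs, $s=2^d$, and $G=\{Z_1=\cdots=Z_d=1\}$. Let $X$ consist of all $s$ products of components of $Z$, together with $p-s$ further independent uniform signs. Let $Y$ be binary, with
$$D^*=2I\{G\}-1=-1+\frac2s\sum_{A\subset\{1,\ldots,d\}}\prod_{l\in A}Z_l,\qquad \mu_+=1,\quad\mu_-=1-\eta.\tag{3}$$
This trial has no prognostic effect, and the population minimiser for $h_k$ is $\eta^{1/k}\beta^*$. Failure here is therefore not caused by misspecification.

Call a proper convex function $J:\mathbb R^p\to(-\infty,\infty]$ a *symmetric penalty* if it is invariant under permutations and sign changes of the coefficients other than the intercept. Examples are the LASSO, ridge, elastic net and sorted $L_1$ penalties, and their constrained forms.

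**Theorem 3.2 (Lower bound):** *In trial (3), suppose that $s\to\infty$, $\log s=o(\log p)$ and $\liminf n/n^*>0$. Put $\theta=\limsup n/n^*$. On an event whose probability tends to one, the following statements hold simultaneously for all convex losses, all indicated penalties and all solutions of (1).*

*(a) If $\theta<1$, and $J$ is a LASSO penalty or a symmetric penalty that does not depend on the intercept, then $\hat\beta$ does not identify the subgroup.*

*(b) If $\theta<1/4$, the same holds for every symmetric penalty.*

*(c) If $\theta<1/4$, $s\log n=o(\log p)$, $\phi$ is nonincreasing, and $J$ is a LASSO penalty with $\lambda>0$, then $\mathcal R(\hat\beta)\ge\eta/(2s)$.*

Because the statements are simultaneous, the loss and penalty may be chosen from the data, even with knowledge of $D^*$.

Parts (a) and (b) do not quantify the lost benefit, but part (c) does. The total gain from personalisation in trial (3) is $\eta/s$, so at least half of it is lost. This loss is of order $(\log p/n)^{1/2}$, at a sample size where the search in Proposition 2.1 loses nothing with probability tending to one.

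**Corollary 3.1:** *Let $s\to\infty$ through powers of two, $\log s=o(\log p)$, and $n/n^*\to\theta\in(0,\infty)$ with $\kappa=s$. If $\theta>1$, a suitably tuned hinge LASSO identifies the subgroup with probability tending to one in every sequence of factorial trials satisfying (A1) and (A2). If $\theta<1$, there is such a sequence in which, with probability tending to one, none of the procedures in Theorem 3.2(a) does so.*

For support recovery by least squares, the order $s^2\log p$ is suggested by the coefficients $2/s$ in (3). Corollary 3.1 shows that no corner in the loss and no penalty of the stated kind improves even the constant in (2), although only the rule has to be correct.

Liu et al. (2017) take $s\asymp n^{\alpha_s}$ and $\log p\asymp n^{1-2\alpha_p}$, and their condition (C3) requires $0<\alpha_s<\alpha_p<1/2$. For subgroup rules in factorial designs, Theorem 3.1 covers this whole range. If $\alpha_s>\alpha_p$, trial (3) with a smaller number of terms, of order $n^{\alpha_p}$, satisfies the conditions of Theorem 3.2(b). Hence the boundary $\alpha_s=\alpha_p$ cannot be moved for this problem.

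The lower bound concerns (1) with weights $2Y$. It does not cover nonconvex penalties, covariate-specific penalty weights, or adjusted responses.

## 4. Smooth hinge loss and the smoothing index

Theorem 3.1(c) requires $k$ to be at least of order $s$ in a factorial design. This is necessary for a wider family of losses.

For $k\ge1$, call a differentiable convex loss *$k$-smooth* if $\psi=-\phi'$ satisfies
$$0\le\psi\le1,\qquad\psi(0)\ge\tfrac12,\qquad|\psi(at)-\psi(t)|\le k|\log a|\quad(a>0,\ t\in\mathbb R).$$
The loss $h_k$ is $k$-smooth, and the logistic loss is $1$-smooth.

**Theorem 4.1 (Cost of smoothing):** *Let $\eta\le1/20$ and $k\ge1$. There is a factorial trial satisfying (A1) and (A2), with $s\le2^{18}k$ and $p\le2s$, that has the following property. With probability tending to one as $n\to\infty$, every solution of (1), for every $k$-smooth loss and every LASSO parameter $\lambda\ge0$, satisfies*
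$$\mathcal R(\hat\beta)\ge\frac{\eta}{2^{18}k}.$$

We have not optimised the constant. For $\eta\le1/20$, Theorems 3.1 and 4.1 determine the worst-case large-sample loss of the best-tuned smooth hinge LASSO over factorial trials with at most $s$ terms. It is of exact order $1/k$ when $k\le cs$, and it is zero when $k\ge Cs$.

Condition (C5) of Liu et al. (2017) implies $k=o(n^{1/2}/s)$. Once $s\ge n^{1/4}$, all the indices it permits lie in the first range.

## 5. Example

A large finite $k$ suffices for the assignments, but not for variable selection. Let $Z_1,Z_2,U$ be independent uniform signs and $X=(1,Z_1,Z_2,Z_1Z_2,U)'$. Let $Y$ be binary, with
$$D^*=\frac{-1+Z_1+Z_2+Z_1Z_2}{2},\qquad P(Y=1\mid T,X)=\frac12+\frac U4+\frac{T\Delta D^*}{2},\tag{4}$$
where $\Delta=1/20$ if $Z_1=Z_2$ and $\Delta=1/4$ otherwise. Treatment $1$ is better exactly when both markers are positive. The variable $U$ is purely prognostic.

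**Proposition 5.1:** *In trial (4), with probability tending to one, the following holds simultaneously for all differentiable convex losses and all LASSO parameters $\lambda\ge0$. Every solution of (1) that identifies the subgroup gives $U$ a nonzero coefficient.*

Theorem 3.1 applies to this trial with $\eta=1/20$ and $\kappa=4$. With the tuning parameter given there, and with probability tending to one, all sufficiently large finite $k$ give the optimal rule and select $U$. The hinge loss gives the optimal rule and omits $U$. This does not contradict the oracle property of Liu et al. (2017), whose target is the support of the smoothed population minimiser.

## Appendix

Patient $i$ is *concordant* if $T_i=D^*(X_i)$ and *discordant* otherwise. Let $N$ be the complement of $S$. Put $\sigma_0^2=2(1-\eta)(2-\eta)$, so that $n^*=2\sigma_0^2\kappa^2\log p/\eta^2$. Positive constants $c,C$ may change from line to line.

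### Proof of Proposition 2.1

If $v=X'u$ is nonzero and has at most $2s$ terms, orthonormality gives
$$\|v\|_\infty^2\le\|u\|_1^2\le2s\,Ev^2\le2s\|v\|_\infty^2P(v\ne0).$$
Thus two distinct candidate rules disagree with probability at least $1/(2s)$.

Fix a dyadic $q\in[1/(2s),1]$, and consider candidates $D$ with $q/2<P(D\ne D^*)\le q$. The coefficient vector of $v=D-D^*$ has $L_1$ norm at most $L=(8sq)^{1/2}$. Hence $v$ is the mean of a random element of $\{0,\pm LX_1,\ldots,\pm LX_p\}$, where $X_j$ here denotes the $j$th covariate.

Let $\bar v$ be the average of $m=\lceil16sq\log(9s)\rceil$ independent copies of this element. At each covariate value, Hoeffding's inequality gives $|\bar v-v|\ge1$ with probability less than $1/(4s)$. Some realisation therefore satisfies $|\bar v-v|<1$ outside a set of probability less than $1/(4s)$. Two candidates with the same realisation disagree with probability less than $1/(2s)$, so they coincide. There are consequently at most $(2p+1)^m$ candidates at this distance.

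For each of them, the empirical benefit of $D^*$ minus that of $D$ is an average of variables bounded by $2$, with mean at least $\eta q/2$ and second moment at most $4q$. By Bernstein's inequality, it is nonpositive with probability at most $\exp(-cn\eta^2q)$ for an absolute $c$. Since $m\le Csq\log(2s)$, summation over candidates and over $q$ proves the result.

### Proof of Theorem 3.1

Let $\zeta=\operatorname{sign}(\beta^*)$, let $v_j(X)$ be the $j$th component of $\Sigma^{-1}X$, and put $v=\sum_{j\in S}\zeta_jv_j$. Then
$$|v_j|\le\kappa_j,\qquad|v|\le\kappa,\qquad E(vX)=\zeta,\qquad Ev^2\le\kappa.$$
Also $\kappa_j\ge1/\Sigma_{jj}\ge1$, so $|S|\le\kappa\le n$ for large $n$.

For a discordant patient set $\psi_i=1$. For a concordant patient set
$$\psi_i=\frac{\mu_-(X_i)+\lambda D^*(X_i)v(X_i)}{\mu_+(X_i)}.$$
By (A2), the latter value lies in $[\delta,1-\delta]$, where $\delta=(1-\tau)\eta$. The vector
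$$e=n^{-1}\sum_iW_i\psi_iT_iX_i-\lambda\zeta$$
has mean zero.

Let $F_k$ be the objective function defining $\hat\beta_k$, and put
$$Q(u)=n^{-1}\sum_{i\text{ concordant}}W_i|X_i'u|.$$
For concordant patients we have $(-y)^+\ge-\psi_iy+\delta|y|$, and for discordant patients we use $(2-y)^+-2\ge-y$. Taking $y=T_iX_i'u$ gives
$$F_\infty(\beta^*+u)-F_\infty(\beta^*)\ge\delta Q(u)+\lambda\|u_N\|_1-e'u.\tag{5}$$

We first bound $e_N$. Since $Y^2\le Y$ and $\mu_-/\mu_+^{1/2}\le1-\eta$,
$$E(W_i\psi_i)^2\le2(1-\eta)+2\{1-\eta+\lambda(\kappa/\eta)^{1/2}\}^2=\sigma_0^2+O(\kappa^{-1/2}).$$
Moreover, $n\lambda^2=2\sigma_0^2\tau^2(n/n^*)\log p$ and $n\lambda^2\to\infty$. Under either sample size assumption, Bernstein's inequality and a union bound yield a fixed $\epsilon>0$ such that
$$\|e_N\|_\infty\le(1-\epsilon)\lambda$$
with probability tending to one. Hoeffding's inequality likewise gives $\|e_S\|_\infty\le C(\log n/n)^{1/2}=o(1/\kappa)$.

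We next bound $u_S$. For $j\in S$, the quantity
$$n^{-1}\sum_{i\text{ concordant}}W_i\frac{v_j(X_i)}{\mu_+(X_i)}X_{il}$$
has mean $I\{j=l\}$, and its summands are bounded by $\kappa_j/\eta$. With probability tending to one, all its deviations are $o(\kappa_j/\kappa)$ for $l\in S$, and at most $C\kappa_j\{\log(pn)/n\}^{1/2}\le C\kappa_j/\kappa$ for $l\in N$. Multiplying by $u_l$ and summing over $l$, we obtain
$$|u_j|\le\kappa_j\big\{Q(u)/\eta+o(1/\kappa)\|u_S\|_1+C\|u_N\|_1/\kappa\big\}.$$
Summation over $j\in S$ gives $\|u_S\|_1\le C\kappa Q(u)+C\|u_N\|_1$. Thus $|e_S'u_S|\le o(1)\{Q(u)+\lambda\|u_N\|_1\}$, and (5) becomes
$$F_\infty(\beta^*+u)-F_\infty(\beta^*)\ge c\{Q(u)+\|u\|_1/\kappa\}\quad\text{for all }u.\tag{6}$$
This proves (a).

For $u=\hat\beta_k-\beta^*$, the left side of (6) is at most $2/(k+1)$. This proves the first bound in (b). It also proves (c), since $|X'u|\le\|u\|_1$.

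Finally, the symmetrisation, contraction and bounded difference inequalities give
$$\sup_{\|u\|_1\le1}\big|Q(u)-E(\mu_+|X'u|)\big|\le C\{\log(pn)/n\}^{1/2}\le C/\kappa$$
with probability tending to one. A wrong assignment requires $|X'u|\ge1$. Therefore
$$\mathcal R(\hat\beta_k)\le E(\mu_+|X'u|)\le Q(u)+C\|u\|_1/\kappa\le C/k,$$
where the expectation is over a new patient.

### Proof of Theorem 3.2

Let $0$ index the intercept, and put $S_1=S\setminus\{0\}$ and $\omega=(2\log p/n)^{1/2}$. We may assume $\theta<1$. Then
$$\log n=o(\log p),\qquad\omega\asymp\frac1s,\qquad\frac{\eta}{\sigma_0s}\le\{\theta^{1/2}+o(1)\}\omega.\tag{7}$$

Only responders, the patients with $Y_i=1$, enter (1). Partition them into at most four classes determined by the $(Y_i,T_i,Z_i)$, with sizes $n_l\ge n_0$. Given any real numbers $\psi_i$, with class means $\bar\psi_l$, define
$$g=\frac1n\sum_iW_i\psi_iT_iX_i,\qquad\bar g=\frac2n\sum_l\bar\psi_l\sum_{i\in l}T_iX_i,\qquad\sigma^2=\frac4n\sum_ln_l\bar\psi_l^2.$$
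The *type* of a covariate $j\in N$ is the vector $\xi_j$ with components $\xi_{jl}=n_l^{-1/2}\sum_{i\in l}T_iX_{ij}$. There are at most $n^4$ types, and $\bar g_j$ depends only on the type. A type is *heavy* if at least $n^3$ covariates share it.

**Lemma A.1:** *Let $\epsilon=C_1(\log p/n_0+\log n/\log p)$ for a sufficiently large constant $C_1$, and suppose that $\epsilon\to0$. With probability tending to one, for all choices of the $\psi_i$:*

*(i) $|\bar g_j|\le(1+\epsilon)\sigma\omega$ for all $j\in N$;*

*(ii) some type shared by at least $n^8$ covariates has $\bar g_j\ge(1-\epsilon)\sigma\omega$;*

*(iii) over each heavy type, the average of $g_j$ differs from $\bar g_j$ by at most $n^{-2}\sum_iW_i|\psi_i|$.*

*Proof.* Condition on the $(Y_i,T_i,Z_i)$. We have $\bar g_j=n^{-1/2}a'\xi_j$, where $a_l=2\bar\psi_l(n_l/n)^{1/2}$ and $\|a\|_2=\sigma$. Take a $1/n$-net of the unit sphere with at most $(3n)^4$ points. By Hoeffding's inequality, with probability tending to one,
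$$v'\xi_j\le(2\log p+10\log n)^{1/2}$$
for all net points $v$ and all $j\in N$. Hence $\|\xi_j\|_2\le(1+\epsilon)(2\log p)^{1/2}$, which proves (i).

For $0\le x=o(n_l^{1/2})$, Stirling's formula gives
$$P(\xi_{jl}\ge x)\ge\exp(-x^2/2-Cx^4/n_l-C\log n).$$
Put $x=(1-\epsilon/2)(2\log p)^{1/2}$. For a unit vector $v$, independence and symmetry imply
$$P(v'\xi_j\ge x)\ge\prod_lP(\xi_{jl}\ge|v_l|x)\ge n^{13}/p$$
when $C_1$ is large. By Chernoff's bound, with probability tending to one, every net point has at least $n^{12}$ such covariates. At least $n^8$ of them share a type. Choosing the net point closest to $a/\sigma$ proves (ii); if $\sigma=0$, any net point will do.

Given the types, the columns are independent, and $T_iX_{ij}$ has mean $n_l^{-1/2}\xi_{jl}$ for $i$ in class $l$. Its average over a heavy type is within $1/n$ of this mean except with probability $2e^{-n/2}$. A union bound over patients and types proves (iii). ∎

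We use the four classes below. The last two columns give the expectation of $2n^{-1}\sum_{i\in l}T_iX_{ij}$.

| Class $l$ | Responders | $T$ | $j=0$ | $j\in S_1$ |
|---|---|---|---|---|
| 1 | concordant, in $G$ | $1$ | $1/s$ | $1/s$ |
| 2 | discordant, in $G$ | $-1$ | $-(1-\eta)/s$ | $-(1-\eta)/s$ |
| 3 | concordant, outside $G$ | $-1$ | $-(1-1/s)$ | $1/s$ |
| 4 | discordant, outside $G$ | $1$ | $(1-\eta)(1-1/s)$ | $-(1-\eta)/s$ |

With probability tending to one, all these sums are within $C(\log n/n)^{1/2}=o(1/s)$ of their expectations. We work on this event and on the events of Lemma A.1 for the partitions used below. All subsequent bounds are uniform in the loss and penalty.

Rescale the objective so that $\phi'(0)=-1$. At a solution there are $\psi_i\in-\partial\phi(T_iX_i'\hat\beta)$ with $g\in\partial J(\hat\beta)$. By convexity, the $\psi_i$ and the margins $T_iX_i'\hat\beta$ are oppositely ordered. Chebyshev's sum inequality within each class gives, for any partition,
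$$g'\hat\beta\le\bar g'\hat\beta.\tag{8}$$
Let $b$ be $\hat\beta$ with its intercept set to zero. If $T$ is constant within classes, then $g_0=\bar g_0$, so
$$g'b\le\bar g'b.\tag{9}$$

*Parts (a) and (b).* Use the four classes, for which $n_0\asymp n/s$ and $\epsilon\to0$. Suppose that $\hat\beta$ identifies the subgroup, and put $f(Z)=X_S'\hat\beta_S$. Every sign pattern of $X_N$ has positive probability. Thus $f>\|b_N\|_1$ on $G$ and $f<-\|b_N\|_1$ outside $G$. It follows that
$$\|b_N\|_1<\|b_{S_1}\|_1,\qquad\sum_{j\in S_1}b_j=\max f-Ef>0.\tag{10}$$
Furthermore, $\psi_i\le1$ for concordant patients and $\psi_i\ge1$ for discordant patients. In particular $\sigma\ge c$. Since $\psi_i-1$ has one sign in each class,
$$n^{-1}\sum_iW_i|\psi_i|\le4+\sigma\le C\sigma.$$
We derive incompatible lower and upper bounds for $\bar g_{S_1}'b_{S_1}$.

For the lower bound, let $\mathcal K$ be the convex hull of all signed permutations of the non-intercept entries of $b$. The subgradient inequality and the symmetry of $J$ give $g'\gamma\le g'b$ for $\gamma\in\mathcal K$. The set $\mathcal K$ is preserved by signed permutations, by setting entries to zero, and by averaging entries.

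Let $L$ consist of $S_1$ and all covariates of non-heavy types, so that $|L|\le2n^7$. Let $B$ be the type in Lemma A.1(ii). Construct $\gamma\in\mathcal K$ from $b$ in three steps.

1. Set to zero the $|L|$ entries of $b_B$ with smallest absolute values. Their $L_1$ norm is at most $2\|b\|_1/n$.
2. Move the numbers $|b_j|$, $j\in L$, into these positions, leaving zeros on $L$.
3. Average the entries within each heavy type.

By Lemma A.1,
$$g'\gamma\ge\sum_{j\in N\setminus L}\bar g_jb_j+(1-\epsilon)\sigma\omega\|b_L\|_1-C\sigma\|b\|_1/n,$$
whereas
$$\bar g'b\le\sum_{j\in N\setminus L}\bar g_jb_j+(1+\epsilon)\sigma\omega\|b_{L\cap N}\|_1+\bar g_{S_1}'b_{S_1}.$$
Combining these with $g'\gamma\le g'b$, (9), (10) and $1/n=o(\omega)$ gives
$$\bar g_{S_1}'b_{S_1}\ge\{1-o(1)\}\sigma\omega\|b_{S_1}\|_1.\tag{11}$$

For the upper bound, put
$$y=2(n_1\bar\psi_1-n_2\bar\psi_2)/n,\qquad x=\bar\psi_3-(1-\eta)\bar\psi_4.$$
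Since $\bar\psi_1,\bar\psi_3\le1\le\bar\psi_2,\bar\psi_4$, we have $y\le\{\eta+o(1)\}/s$ and $x\le\eta$. All covariates in $S$ equal one on $G$, and $|\bar\psi_3|+|\bar\psi_4|\le C\sigma$. The table therefore gives
$$\bar g_j=y+x/s+o(\sigma/s)\quad(j\in S_1),\qquad g_0=y-x+o(\sigma).\tag{12}$$

Next, $\sigma^2\ge\{2-o(1)\}\{\bar\psi_3^2+(1-\eta)\bar\psi_4^2\}$, with $\bar\psi_4\ge1$ and $\bar\psi_3\ge1-\eta+x$. If $x\ge0$, this gives $\sigma\ge\{1-o(1)\}\sigma_0$. If $-\eta\le x\le0$, then $1-\eta+x\ge(1-\eta)(1+x/\eta)$ because $\eta\le1/2$, so $\sigma\ge\{1-o(1)\}\sigma_0(1+x/\eta)$. In all cases,
$$(\eta+x)^+\le\{1+o(1)\}\eta\sigma/\sigma_0+x^+,\qquad x^+\le\{1+o(1)\}\eta\sigma/\sigma_0.$$
By (7), (10) and (12),
$$\bar g_{S_1}'b_{S_1}\le\big[\{\theta^{1/2}+o(1)\}\sigma\omega+x^+/s\big]\|b_{S_1}\|_1\le\{2\theta^{1/2}+o(1)\}\sigma\omega\|b_{S_1}\|_1.\tag{13}$$
For $\theta<1/4$, this contradicts (11) and proves (b).

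If $J$ does not depend on the intercept, then $g_0=0$. For the LASSO, (9), (13) and Lemma A.1(i) give $\lambda\|b\|_1\le C\sigma\omega\|b\|_1$, so $|g_0|\le\lambda=o(\sigma)$. In both cases (12) gives $x^+=o(\sigma)$. The first inequality in (13) then contradicts (11) whenever $\theta<1$. This proves (a).

*Part (c).* If $b=0$, the score is constant and the conclusion is immediate. Suppose that $b\ne0$. Now all $\psi_i\ge0$, and they do not all vanish on the responders, since $g'b=\lambda\|b\|_1>0$.

Partition the responders by treatment arm, with means $\bar\psi_+$ and $\bar\psi_-$. Here $n_0\asymp n$, so $\epsilon=O(s^{-2}+\log n/\log p)=o(1/s)$. The table gives
$$\sigma^2=\{2+o(1)\}\{(1-\eta)\bar\psi_+^2+\bar\psi_-^2\}>0,\qquad\bar g_j=\{\eta+o(1)\}(\bar\psi_++\bar\psi_-)/s\quad(j\in S_1).$$
By the Cauchy–Schwarz inequality, $\bar\psi_++\bar\psi_-\le\{2-\eta+o(1)\}\sigma/\sigma_0$. Hence, for large $n$,
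$$|\bar g_j|\le2\theta^{1/2}\sigma\omega\quad(j\in S_1).\tag{14}$$

We have $n^{-1}\sum_iW_i\psi_i\le\sigma$ and $1/n\le\epsilon\omega$. Since $\|g\|_\infty\le\lambda$, Lemma A.1(ii) and (iii) give $\lambda\ge(1-2\epsilon)\sigma\omega$. On the other hand, (9) gives
$$\lambda\|b\|_1\le(1+\epsilon)\sigma\omega\|b_N\|_1+2\theta^{1/2}\sigma\omega\|b_{S_1}\|_1.$$
As $2\theta^{1/2}<1$, we conclude that
$$\|b_{S_1}\|_1\le C\epsilon\|b\|_1,\qquad\lambda\le2\sigma\omega.\tag{15}$$
In particular $g_0=o(\sigma)$, which forces $\bar\psi_-=\{1-\eta+o(1)\}\bar\psi_+$.

Now replace both arm means by the mean over all responders, and denote the resulting $\bar g,\sigma$ by $\tilde g,\tilde\sigma$. Direct calculation gives
$$\frac{\tilde\sigma^2}{\sigma^2}=\frac{4(1-\eta)}{(2-\eta)^2}+o(1)\le1-c.$$
Lemma A.1(i) and (14) also hold for $\tilde g,\tilde\sigma$, and $|\tilde g_0|\le\tilde\sigma$. Inequality (8) with a single class therefore yields
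$$(1-2\epsilon)\sigma\omega\|b\|_1\le\lambda\|\hat\beta\|_1\le\tilde\sigma|\hat\beta_0|+(1+\epsilon)\tilde\sigma\omega\|b\|_1.$$
Thus $\omega\|b\|_1\le C|\hat\beta_0|$. By (15), $\|b_{S_1}\|_1\le C\epsilon s|\hat\beta_0|<|\hat\beta_0|$ for large $n$.

It follows that $X_S'\hat\beta_S$ has a constant sign, which is wrong either on $G$ or on its complement. The remaining term $X_N'b_N$ is symmetric and independent of $Z$, so the rule errs on that set with conditional probability at least $1/2$. Hence $\mathcal R(\hat\beta)\ge\eta/(2s)$.

### Proof of Corollary 3.1

The assumptions imply $s^2\log n=o(n)$. If $\theta>1$, apply Theorem 3.1 with $\theta^{-1/2}<\tau<1$. If $\theta<1$, apply Theorem 3.2(a).

### Proof of Theorem 4.1

Choose $M=2^m$ with $100k\le M<200k$, and put $s=1024M\le2^{18}k$. Take $Z$, $G$ and $D^*$ as in (3), and retain the notation $S_1$. Let $U=(U_1,\ldots,U_m)$ be further independent uniform signs, and put $H(U)=U_1\cdots U_m$.

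The covariates are all products of components of $Z$, and all nonempty products of components of $U$ except $H$. Let $Y$ be binary, with $\mu_+=1$ and
$$\mu_-=\begin{cases}1-\eta,&U=\mathbf 1,\\ 1/8,&H(U)=1,\ U\ne\mathbf 1,\\ 3/4,&H(U)=-1.\end{cases}$$

For a score $f$, put $t=D^*f$ and $R_f=\psi(t)-\mu_-\psi(-t)\in[-1,1]$. There are finitely many covariate values and $0\le\psi\le1$. By the law of large numbers for the cell counts, with probability tending to one,
$$\Big\|n^{-1}\sum_iW_i\psi\{T_if(X_i)\}T_iX_i-E(R_fD^*X)\Big\|_\infty\le1/s\tag{16}$$
for all scores and all $k$-smooth losses. Work on this event, and let $f=X'\hat\beta$.

*Case 1: $\lambda>3/s$.* Write $f=f_0(U)+w(Z)$, where $w=X_{S_1}'\hat\beta_{S_1}$. The optimality conditions, (16), and the fact that $R_fD^*$ is nonincreasing in $f$ give
$$(\lambda-1/s)\|\hat\beta_{S_1}\|_1\le E(R_fD^*w)\le E(R_{f_0}D^*w).$$
The function $E(R_{f_0}D^*\mid Z)$ takes one value on $G$ and one outside $G$, both in $[-1,1]$. Since $Ew=0$, the right side is at most $2\|\hat\beta_{S_1}\|_1/s$. Thus $w=0$. The rule then ignores $Z$, so $\mathcal R(\hat\beta)\ge\eta/s$.

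*Case 2: $\lambda\le3/s$.* By (16), every component of $E(R_fD^*X)$ has absolute value at most $4/s$. Let $\rho(u)$ be the average of $R_f(z,u)$ over $z\ne\mathbf 1$. It differs from $E(-R_fD^*\mid U=u)$ by at most $2/s$. Expanding the latter function in products of components of $U$, we find a number $\nu$ such that
$$|\rho(u)-\nu H(u)|\le4M/s=\delta\quad\text{for all }u,\qquad\delta=1/256.\tag{17}$$

Suppose that $t(z,\mathbf 1)<0$ for at most a fraction $\delta$ of the $z\ne\mathbf 1$. At all other $z$ we have $R_f(z,\mathbf 1)\le\eta$. Hence $\rho(\mathbf 1)\le\eta+\delta$ and $\nu\le\eta+2\delta$.

For $z\ne\mathbf 1$, let $u$ minimise $t(z,\cdot)$ over $\{H=1\}\setminus\{\mathbf 1\}$, and let $v$ maximise it over $\{H=-1\}$. As $f$ is additive, $u$ and $v$ can be chosen independently of $z$. By (17),
$$2\rho(u)-\rho(v)\le3\eta+9\delta<0.19.\tag{18}$$

Since $H$ is not a covariate, $t(z,\cdot)$ has equal sums over $\{H=1\}$ and $\{H=-1\}$. Whenever $t(z,\mathbf 1)\ge0$, it follows that $t(z,v)\ge(1-2/M)t(z,u)$. With $t_0=t(z,u)$, monotonicity and $k$-smoothness then give
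$$2R_f(z,u)-R_f(z,v)\ge\psi(t_0)+\tfrac12\psi(-t_0)-2k\log\frac{M}{M-2}\ge\frac14-\frac4{98}>0.209.$$
For the remaining $z$, the left side is at least $-3$. Therefore
$$2\rho(u)-\rho(v)\ge0.209(1-\delta)-3\delta>0.19,$$
contradicting (18).

The rule is thus wrong at $(z,\mathbf 1)$ for more than a fraction $\delta$ of the $z\ne\mathbf 1$. Hence $\mathcal R(\hat\beta)\ge\eta\delta(1-1/s)/M\ge\eta/s$.

### Proof of Proposition 5.1

We work on an event, with probability tending to one, on which all cell frequencies are within $o(1)$ of their probabilities. Rescale so that $\psi=-\phi'$ satisfies $\psi(0)=1$.

Suppose that $\hat\beta$ identifies the subgroup and omits $U$. The four numbers $t_z=D^*(z)X'\hat\beta$, $z\in\{-1,1\}^2$, are then positive. Put
$$x_z=1-\psi(t_z)\ge0,\qquad y_z=\psi(-t_z)-1\ge0,$$
and
$$R_z=\frac{4D^*(z)}{n}\sum_{i:Z_i=z}W_i\psi(T_iX_i'\hat\beta)T_i.$$
By (4),
$$R_z=\Delta_z+o(1)-\Big\{\frac{1+\Delta_z}{2}+o(1)\Big\}x_z-\Big\{\frac{1-\Delta_z}{2}+o(1)\Big\}y_z.\tag{19}$$

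Order the cells as $(1,1),(1,-1),(-1,1),(-1,-1)$. The matrix with entries $D^*(z)X_j(z)\operatorname{sign}(\beta_j^*)$, $j\in S$, is then $K=\mathbf 1\mathbf 1'-2I$, and $K^2=4I$. The numbers $\hat\beta_j\operatorname{sign}(\beta_j^*)$ form the vector $Kt/4$. The optimality conditions read $R=\lambda K\zeta$, where $\zeta$ is a subgradient of the $L_1$ norm at $Kt/4$.

Let $z_0$ maximise $t_z$. The other three components of $Kt$ are positive, so the corresponding components of $\zeta$ equal one. Hence, for some $\zeta_0\in[-1,1]$,
$$R_z=\lambda(1+\zeta_0)\quad(z\ne z_0),\qquad R_{z_0}=\lambda(3-\zeta_0)\ge2\lambda.$$
In particular all $R_z\ge0$, and (19) shows that the $x_z,y_z$ are bounded.

One of the three cells other than $z_0$ has $\Delta_z=1/20$, so their common value of $R_z$ is at most $1/20+o(1)$. One of them has the same $\Delta_z$ as $z_0$ and no larger $t_z$. By (19) and monotonicity, $R_{z_0}\le1/20+o(1)$ as well. Thus
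$$\lambda\le1/40+o(1).$$

By (19), $x_z+y_z\ge8/25-o(1)$ in each of the two cells with $Z_1\ne Z_2$, while $x_z+y_z\le2/19+o(1)$ in the cell $(1,1)$. The negative derivative of the empirical loss with respect to the coefficient of $U$ is therefore
$$-\frac1{16}\sum_zD^*(z)(x_z+y_z)+o(1)\ge\frac1{16}\Big(\frac{16}{25}-\frac2{19}\Big)-o(1).$$
For large $n$ this exceeds $0.03$, and hence exceeds $\lambda$. This contradicts the optimality condition for a zero coefficient.
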